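# Non-asymptotic Avoidance of Saddle Points by Biased Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-time theory of stochastic approximation (SA) with a non-gradient mean field shows that the mean field becomes small. It does not say whether the scheme has found a minimum of its Lyapunov function or a saddle point. We prove that the unmodified scheme, with a biased mean field and non-degenerate state-dependent Markov noise, finds an approximate local minimum in $\tilde O(\epsilon^{-7/2})$ steps. This is the dependence on $\epsilon$ known for stochastic gradient descent. The mechanism is different, because the Jacobian at a sharply curved saddle may have no unstable eigenvalue. We show that perturbations nevertheless grow by a factor $K$ within time $(\log K)^{1+2\varphi/\pi}$, where $\varphi$ is the angle between the mean field and the gradient, and that this exponent is optimal. We also prove that the polylogarithmic dependence on dimension enjoyed by noisy gradient descent fails for every $\varphi>0$.

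**Keywords:** biased stochastic approximation, saddle points, state-dependent Markov chain, non-normal matrices, policy gradient

## 1 Introduction

An SA scheme looks for a zero of a vector field $h:\mathbb R^d\to\mathbb R^d$ using noisy evaluations. With a constant step size $\gamma$, it reads

$$\theta_{k+1}=\theta_k-\gamma H_{\theta_k}(X_{k+1}).\tag{1}$$

The data form a *state-dependent* Markov chain: given the past $\mathcal F_k$, the law of $X_{k+1}$ is $P_{\theta_k}(X_k,\cdot)$. The mean field $h(\theta)$ is the average of $H_\theta$ under the invariant law of $P_\theta$.

Karimi, Miasojedow, Moulines and Wai (2019) studied such schemes when $h$ is not a gradient. They only require $h$ to be aligned, up to a bias $c_0$, with the gradient of a smooth function $V$ that the scheme never evaluates. They obtain $\mathbb E\|h(\theta_N)\|^2=O(c_0+\log n/\sqrt n)$ at a random index $N\le n$. The purpose of the scheme is to minimize $V$, but this bound holds equally well at a local maximum.

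Two existing theories exclude such points. The asymptotic theory shows that SA does not converge to linearly unstable equilibria (Pemantle, 1990; Brandière and Duflo, 1996). The finite-time theory treats gradient fields (Ge et al., 2015; Fang et al., 2019; Jin et al., 2021). Both use a direction in which the linearized dynamics grows exponentially.

In the setting of Karimi et al. there need not be such a direction. We give an example in which a bias that vanishes with the dimension turns a sharply curved local maximum of $V$ into an exponentially stable equilibrium of $\dot\theta=-h(\theta)$. A positive result therefore needs another source of instability. Our contributions are as follows.

1. We prove that (1) finds a point with $\|h\|=O(\epsilon)$ and $\nabla^2V\succeq-O(\sqrt\epsilon)I$ in $\tilde O(\epsilon^{-7/2})$ steps, for accuracies down to the level set by the bias (Theorem 1). To the hypotheses of Karimi et al. we add smoothness of $h$ and $\nabla^2V$, and non-degeneracy of the noise.
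2. We determine the worst-case growth of perturbations at a saddle point (Theorem 2). It is a stretched exponential whose exponent depends on the angle between $h$ and $\nabla V$. The proof uses the maximum principle for the resolvent of the Jacobian.
3. We show that, for every positive angle, isotropic noise can need $\exp((\log d)^c)$ steps to leave a saddle (Theorem 3). The nearly dimension-free guarantees for gradient descent thus do not extend to SA.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm and $Dh$ is the Jacobian of $h$. We write $\lambda_-(\theta)=\max\{0,-\lambda_{\min}(\nabla^2V(\theta))\}$. Positive constants $c,C$ may change between occurrences and depend only on the parameter $\alpha$ below. The notation $\tilde O$ hides logarithms.

## 2 Stochastic Approximation Schemes and Their Second-Order Convergence

We use four assumptions.

**A1.** There are $\alpha\in(0,1)$ and $b\ge0$ such that $\|h(\theta)-\nabla V(\theta)\|\le\alpha\|\nabla V(\theta)\|+b$ for all $\theta\in\mathbb R^d$.

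Write $\alpha=\sin\varphi$ and $a=2\varphi/\pi\in(0,1)$. A1 covers the conditions of Karimi et al., which are

$$c_0+c_1\langle\nabla V,h\rangle\ge\|h\|^2,\qquad d_0+d_1\|h\|\ge\|\nabla V\|.$$

To see this, increase $d_1$ so that $c_1d_1>1$ and replace $V$ by $c_1V$. Then $\|h-\nabla V\|^2\le2c_0+\|\nabla V\|^2-\|h\|^2$ and $c_1d_1\|h\|\ge\|\nabla V\|-c_1d_0$. Hence A1 holds with $\cos\varphi=1/(c_1d_1)$ and $b=\sqrt{2c_0}+c_1d_0/\alpha$.

**A2.** The maps $h,\nabla V$ are $L$-Lipschitz, the maps $Dh,\nabla^2V$ are $\rho$-Lipschitz, and $V(\theta_0)-\inf V\le\Delta$.

**A3.** The Poisson equation $\hat H_\theta-P_\theta\hat H_\theta=H_\theta-h(\theta)$ has a measurable solution with $\|\hat H_\theta(x)\|\le\sigma/2$. For every $x$, the map $\theta\mapsto P_\theta\hat H_\theta(x)$ is $L$-Lipschitz.

A3 is the noise assumption of Karimi et al. It provides martingale differences $\xi_{k+1}=\hat H_{\theta_k}(X_{k+1})-P_{\theta_k}\hat H_{\theta_k}(X_k)$, of norm at most $\sigma$.

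**A4.** There are an integer $\tau\ge1$ and $0<\sigma_0\le\sigma_1\le\sigma$ such that, for all $k$ and all unit vectors $u$,

$$\sum_{i=1}^{\tau}\mathbb E[\langle u,\xi_{k+i}\rangle^2\mid\mathcal F_k]\ge\tau\sigma_0^2,\qquad\mathbb E[\langle u,\xi_{k+1}\rangle^4\mid\mathcal F_k]\le\sigma_1^4.$$

Put $\kappa=(\sigma/\sigma_0)^2(\sigma_1/\sigma_0)^8$. For noise uniform on a sphere, $\kappa=O(d)$. One can always enforce A4, with $\kappa$ polynomial in $d$, by adding independent noise.

**Theorem 1.** *Assume A1–A4. Fix $n\ge1$ and $\delta\in(0,1)$. Set $\iota=\log(3n\kappa/\delta)$ and $Q=C_*\kappa\iota^{14}/\delta^2$, where $C_*$ is a large constant depending only on $\alpha$. Suppose that*

$$\epsilon\ge\max\Big\{\sqrt Q\,b,\ \Big(\frac{Q^2\Delta\sigma^2\sqrt\rho}{n}\Big)^{2/7}\Big\},\qquad\mu:=\sqrt{\rho\epsilon}\le\min\Big\{\frac L\tau,\frac{\rho\sigma}L,(\rho^2\Delta)^{1/3}\Big\}.\tag{2}$$

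*Run (1) with $\gamma=\epsilon^{3/2}/(Q\sigma^2\sqrt\rho)$. Draw $N$ independently and uniformly from $\{0,\dots,n-1\}$. Let $\bar\theta$ be the average of $\theta_N,\dots,\theta_{N+n_0-1}$, where $n_0=\lceil1/(\gamma\mu)\rceil\le n$. Then, with probability at least $1-\delta$,*

$$\|h(\bar\theta)\|+\|\nabla V(\bar\theta)\|\le C\epsilon,\qquad\nabla^2V(\bar\theta)\succeq-C\sqrt{\rho\epsilon}\,I,$$

*and every eigenvalue of $Dh(\bar\theta)$ has real part at least $-C\sqrt{\rho\epsilon}$.*

With the other parameters fixed, the remaining negative curvature is $\tilde O(\sqrt b+n^{-1/7})$. The last assertion is a finite-time form of the classical avoidance of unstable equilibria.

The proof rests on a result about matrices. Near an approximate stationary point, A1 implies that the Jacobian $J$ and the Hessian $S$ satisfy

$$\|(J-S)v\|\le\alpha\|Sv\|+\eta\|v\|\quad\text{for all }v,\tag{3}$$

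with $\eta$ small.

**Theorem 2.** *Let $J,S$ be real matrices of norm at most $L$ that satisfy (3), with $S$ symmetric. Let $\lambda=\max\{0,-\lambda_{\min}(S)\}$ and $\gamma L\le c$.*

*(i) For all $k$, $\|(I-\gamma J)^k\|\le Ce^{C(\lambda+\eta)\gamma k}$. Every eigenvalue of $J$ has real part at least $-C(\lambda+\eta)$.*

*(ii) If $\lambda>0$, $K\ge e$ and $\eta\le c\lambda/(\log K)^2$, there is $k$ such that*

$$\|(I-\gamma J)^k\|\ge K,\qquad\gamma k\le\frac C\lambda(\log K)^{1+2\varphi/\pi}.$$

*(iii) This exponent is optimal. For every $m\ge2$ there are $m\times m$ matrices $S\prec0$ and $M$, with $1/2\le\|S\|\le C$ and $\|M-I\|\le\alpha$, such that $J=MS$ has the single eigenvalue $-m^{-a}$ and $\|(I-\gamma J)^k\|\le e^{Cm}$ whenever $\gamma k\le m^{1+a}$.*

The growth in (ii) may be only transient. The next two results show consequences of this.

**Proposition 1.** *For every $d\ge2$ there is a pair $(h,V)$ satisfying A1 and A2, with $b\le3d^{-2a}$ and $L,\rho,\Delta\le C$, for which the origin is both a strict local maximum of $V$ with $\lambda_-(0)\ge1/2$ and an exponentially stable equilibrium of $\dot\theta=-h(\theta)$.*

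A scheme with small Robbins–Monro steps, started nearby, converges to such a point with positive probability (Benaïm, 1999, Section 7). Theorem 1 avoids this trap because (2) keeps the step size from being too small relative to the bias.

**Theorem 3.** *For every $\alpha\in(0,1)$, $d\ge C$ and $\gamma\le c$, there is a pair $(h,V)$ satisfying A1 and A2, with $b=0$ and $L,\rho,\Delta\le C$, with the following property. Let $\theta_0=0$ and $\theta_{k+1}=\theta_k-\gamma(h(\theta_k)+\xi_{k+1})$, where the $\xi_k$ are i.i.d. and centered, with covariance $\sigma^2I/d$ and $\gamma\sigma^2\le1$. Then, with probability at least $1/2$,*

$$\lambda_-(\theta_k)\ge1/2\quad\text{for all }k\le\gamma^{-1}\exp((\log d)^c).$$

**Related Studies.** The closest result to Theorem 1 is that of Fang et al. (2019) for stochastic gradient descent with independent samples. We take from them the step size of order $\epsilon^{3/2}$ and the local average. Their bound and that of Jin et al. (2021) are polylogarithmic in $d$ under regularity conditions on the noise. Ours is polynomial in $d$, and Theorem 3 shows that some loss is unavoidable. We also use the "improve or localize" principle of Jin et al.

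Daneshmand et al. (2018) study escape driven by the intrinsic noise, and Li et al. (2023) treat gradients estimated by Markov chain Monte Carlo. Symmetric preconditioners and Riemannian gradients are covered by Staib et al. (2019) and Criscitiello and Boumal (2019). In those settings the linearization is self-adjoint in a suitable metric. Davis et al. (2022) allow relative gradient errors that shrink with the target accuracy, whereas A1 allows any fixed $\alpha<1$.

Phragmén–Lindelöf arguments for resolvents are classical, as is the use of fractional integration as an extremal example (Gohberg and Krein, 1969). Transient growth is surveyed by Trefethen and Embree (2005). Vasin and Gasnikov (2026) use potential theory to study relative errors on strongly convex quadratics.

### 2.1 Convergence Analysis

Theorem 2 is proved in Appendix A, the lemmas below in Appendix B, and the negative results in Appendix C.

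**Parameters.** Put $q=\gamma\sigma^2\iota$. Condition (2) gives

$$\rho^2\gamma\sigma^2=\mu^3/Q,\quad\gamma L^2\le\mu/Q,\quad\tau\gamma L\le1/Q,\quad b^2\le q\mu,\quad\gamma\mu n\ge\max\{Q,\Delta/q\}.\tag{4}$$

In particular $\gamma L\sigma\le\sqrt{q\mu}\le\epsilon$. Define

$$p=c_p(\sigma_0/\sigma_1)^4,\quad\ell=\lceil C_\ell\iota^2\rceil,\quad D=\frac{C_D\ell q}{p\delta},\quad K=C_K\sqrt{\frac{\ell D}{\gamma\sigma_0^2}}.$$

The constants are chosen in the order $c_p,C_D,C_K,C_\ell,C_*$. The generic constants $c,C$ in the lemmas do not depend on them. We have $K\ge\ell$, and $\log K$ exceeds $\log\ell+\iota$ by at most a constant that does not depend on $C_\ell,C_*$. By taking $C_\ell$ and then $C_*$ large, we can therefore make each of

$$\frac{(\log K)^2}{\ell},\qquad\frac{K^2\ell^3\rho^2D}{\mu^3},\qquad\frac{K^2\ell\gamma L^2}{\mu},\qquad\frac{\tau\gamma L\sigma_1}{\sigma_0}\tag{5}$$

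smaller than any prescribed constant.

**Removing the Markov dependence.** We use the standard Poisson correction (Benveniste et al., 1990), $x_k=\theta_k-\gamma P_{\theta_k}\hat H_{\theta_k}(X_k)$. It satisfies

$$x_{k+1}=x_k-\gamma\big(h(x_k)+\xi_{k+1}+r_k\big),\qquad\|r_k\|\le\gamma L\big(2\sigma+\|h(x_k)\|\big),\tag{6}$$

where $r_k=h(\theta_k)-h(x_k)+(P_{\theta_{k+1}}\hat H_{\theta_{k+1}}-P_{\theta_k}\hat H_{\theta_k})(X_{k+1})$.

**A local time scale.** Define

$$\nu(x)=\min_z\Big\{\rho\|x-z\|+\sqrt{\rho(\|\nabla V(z)\|+b)}\Big\},\qquad\Lambda(x)=\min\{L,\ \mu+\lambda_-(x)+\nu(x)\}.$$

The function $\Lambda$ is $2\rho$-Lipschitz and takes values in $[\mu,L]$.

**Lemma 1.** *The matrices $Dh(x)$ and $\nabla^2V(x)$ satisfy (3) with $\eta=4\nu(x)$.*

By Theorem 2(i), or trivially if $\Lambda(x)=L$, there is $C_0\ge1$ such that

$$\|(I-\gamma Dh(x))^k\|\le C_0\quad\text{whenever }\gamma k\Lambda(x)\le1.\tag{7}$$

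**Filtering the noise.** Cut time into *epochs*. An epoch that starts at $m$ has scale $\Lambda=\Lambda(x_m)$, matrix $J=Dh(x_m)$, and $\lfloor c_e/(\gamma\Lambda)\rfloor$ steps. Its *duration*, meaning $\gamma$ times its number of steps, lies in $[c_e/(2\Lambda),c_e/\Lambda]$. Within the epoch set

$$w_{k+1}=(1-\gamma C_e\Lambda)(I-\gamma J)w_k-\gamma\xi_{k+1},\qquad y_k=x_k-w_k,$$

starting from $w_0=x_0-\theta_0$. The constants $c_e\le1$ and $C_e$ are fixed in the proof of Lemma 2. The sequence $y_k$ serves only for the analysis.

Call the epoch $[m,m']$ *regular* if, for both $U=I-\gamma J$ and $U=(1-\gamma C_e\Lambda)(I-\gamma J)$,

$$\Big\|\gamma\sum_{i=m+1}^kU^{k-i}\xi_i\Big\|\le4C_0\sqrt{q/\Lambda}\qquad(m<k\le m').\tag{8}$$

**Lemma 2.** *Suppose that an epoch of scale $\Lambda$ and all earlier epochs are regular. Then $\|w_k\|\le C\sqrt{q/\Lambda}$ throughout the epoch, and each of its steps satisfies*

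$$V(y_{k+1})\le V(y_k)-c\gamma\|\nabla V(y_k)\|^2+C\gamma q\Lambda,\qquad\|y_{k+1}-y_k\|\le C\gamma\big(\|\nabla V(y_k)\|+\sqrt{q\Lambda}\big).$$

So the noise costs at most $Cq$ per epoch, whatever its scale. Group the epochs into *blocks* of $\ell$. A block is regular if all its epochs are. It is *live* if it starts before step $2n$ and all earlier blocks are regular. A live regular block is *productive* if the sum of $\gamma\|\nabla V(y_k)\|^2$ over its steps is at least $D$. Otherwise it is *quiet*.

**Lemma 3.** *Let a quiet block start at $m$, and put $\lambda=\lambda_-(x_m)$. Its duration is at least $c\ell/(\mu+\lambda)$, and $\nu(x_m)\le(\mu+\lambda)/\ell$. Throughout the block,*

$$\|x_k-x_m\|\le R:=C\sqrt{\ell D/(\mu+\lambda)},\qquad\|h(x_k)\|\le CLR.$$

**Lemma 4.** *If a live block starts at $m$ with $\lambda_-(x_m)\ge\mu$, then, given $\mathcal F_m$, it fails to be quiet with probability at least $p$.*

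**Proof of Theorem 1.** A block has at most $\ell/(\gamma\mu)\le n$ steps, so live blocks end by step $3n$. A sum of vector martingale differences with norms at most $s_i$ has norm greater than $r$ with probability at most $2\exp(-r^2/(2\sum s_i^2))$ (Pinelis, 1994, Theorem 3.5). By (7) and a union bound, the probability that some live block is irregular is at most $36n^2e^{-8\iota}\le\delta/4$.

Call a quiet block *good* if it starts with $\lambda_-<\mu$. By Lemma 3 there are at most $C\gamma\mu n/\ell$ good blocks. Let $N_1$ count the productive blocks, and let $N_2$ count the live blocks that start with $\lambda_-\ge\mu$. At most one live block is irregular, so Lemma 4 gives

$$p\,\mathbb EN_2\le\mathbb EN_1+1.$$

Summing Lemma 2 over the live regular blocks, and using $y_0=\theta_0$, gives

$$cDN_1\le\Delta+C\ell q(N_1+N_2)+Cq\gamma\mu n.$$

Take expectations and use $\Delta\le q\gamma\mu n$. For $C_D$ large, the terms in $\mathbb EN_1$ on the right are absorbed on the left. We obtain

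$$\mathbb E(N_1+N_2)\le\frac{C\delta\gamma\mu n}{C_D\ell}+\frac3p.$$

Each block meets the averaging window for at most $3\ell/(\gamma\mu)$ values of $N$. The window therefore meets a block counted by $N_1$ or $N_2$ with probability at most $C\delta/C_D+9\ell/(pQ)\le\delta/2$. The average $\bar\xi$ of $\xi_{N+1},\dots,\xi_{N+n_0}$ satisfies $\mathbb E\|\bar\xi\|^2\le\gamma\mu\sigma^2=\epsilon^2/Q$. Hence $\|\bar\xi\|>\epsilon$ has probability at most $\delta/4$.

Outside these three events, the window lies in at most two good blocks. For these blocks $R\le\mu/\rho$ by (5). Average (6) over the window and expand $h$ about the average of the $x_k$, which is within $\gamma\sigma$ of $\bar\theta$. This gives

$$\|h(\bar\theta)\|\le\|\bar\xi\|+C\big(\mu R+\rho R^2+\gamma L\sigma+\gamma L^2R\big)\le C\epsilon.$$

A1 then gives $\|\nabla V(\bar\theta)\|\le C\epsilon$, so $\nu(\bar\theta)\le C\mu$. Also $\lambda_-(\bar\theta)\le\mu+\rho(CR+\gamma\sigma)\le C\mu$. The claim about $Dh(\bar\theta)$ follows from Lemma 1 and Theorem 2(i). ∎

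## 3 Applications

### 3.1 Stochastic Gradient with a Non-symmetric Gain

Let $h=M\nabla f$, where the symmetric part of $M$ is at least $m_0I$ and $0<m_0<\|M\|$. With $t=\|M\|^2/m_0$ we have $\|M-tI\|^2\le t^2-\|M\|^2$. So A1 holds for $V=tf$, with $b=0$ and $\cos\varphi=m_0/\|M\|$. Under A2–A4, the scheme finds an approximate local minimum of $f$ in $\tilde O(\epsilon^{-7/2})$ steps.

This includes the non-reversible drifts $(I+\Omega)\nabla f$, with $\Omega$ antisymmetric, that Hwang et al. (1993) use to accelerate sampling. The extremal example in Theorem 2(iii) has this form.

### 3.2 Policy Gradient for Average Reward

Consider a finite Markov decision process with reward vector $r$, softmax policies $\Pi_\theta$ with bounded features, and average reward $\mathcal J(\theta)$. As in Karimi et al. (2019, A10–A11), assume that the state–action chain $Z_k$ is geometrically ergodic, uniformly in $\theta$. The method of Baxter and Bartlett (2001), with discount $\beta<1$ and added noise, is

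$$G_{k+1}=\beta G_k+\nabla\log\Pi_{\theta_k}(Z_{k+1}),\qquad\theta_{k+1}=\theta_k+\gamma\big(r(Z_{k+1})G_{k+1}+\sigma_\beta\zeta_{k+1}\big).$$

Here $G_0=0$ and the $\zeta_k$ are i.i.d. uniform on the unit sphere.

Let $\mathsf T$ be the transition matrix of $Z_k$, let $\upsilon$ be its invariant law, and put $\tilde{\mathsf T}=\mathsf T-\mathbf1\upsilon^\top$. By Karimi et al. (2019, Appendix C), the $i$th coordinate of $-h$ is

$$\upsilon^\top\operatorname{Diag}(\partial_i\log\Pi_\theta)(I-\beta\tilde{\mathsf T})^{-1}r,$$

and this expression equals $\partial_i\mathcal J$ at $\beta=1$. The inverse is bounded uniformly in $\theta$ and $\beta\in[0,1]$. Moreover $\partial_i\upsilon^\top=\upsilon^\top(\partial_i\mathsf T)(I-\tilde{\mathsf T})^{-1}$. The derivatives of each order of $h$ and $\nabla\mathcal J$ are therefore bounded uniformly in $\beta$. So A1 and A2 hold with $V=-\mathcal J$, $\alpha=1/2$ and $b=O(1-\beta)$.

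Proposition 6 of Karimi et al. gives A3 for the scheme without added noise. Take $L\ge1$, and choose $\sigma_\beta$ larger than both $L$ and the bound on the Poisson solution. Then A3 and A4 hold with $\tau=1$, $\sigma=\sigma_1=4\sigma_\beta$ and $\sigma_0^2=\sigma_\beta^2/d$. Theorem 1 yields the following.

**Corollary 1.** *Let $\epsilon$ equal its lower bound in (2). If $\epsilon$ is below a threshold that depends only on the decision process and the features, then with probability at least $1-\delta$,*

$$\|\nabla\mathcal J(\bar\theta)\|=\tilde O\big(1-\beta+(\sigma_\beta^2/n)^{2/7}\big),\qquad\lambda_{\max}(\nabla^2\mathcal J(\bar\theta))\le\tilde O\big(\sqrt{1-\beta}+(\sigma_\beta^2/n)^{1/7}\big).$$

*The hidden constants do not depend on $\beta$ or $n$.*

**Related Studies.** Karimi et al. prove a first-order bound for this method. Mu and Klabjan (2024) obtain second-order guarantees for discounted problems, using Monte Carlo trajectories or a double-loop actor–critic method. Corollary 1 concerns the average reward, with a single trajectory and one update per transition.

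## 4 Conclusion

Alignment with a Lyapunov function is enough for noisy SA to find approximate local minima, with the same dependence on accuracy as stochastic gradient descent. The escape from saddles comes from transient growth, whose worst-case exponent is set by the angle of alignment.

The dependence on dimension remains open. For isotropic noise and fixed accuracy, our bounds leave it between $\exp((\log d)^c)$ and $\tilde O(d^2)$. We have not treated constrained parameters, which the online EM example of Karimi et al. would require.

## Appendix A. Analysis of the Linearized Scheme

### A.1 Preliminary Estimates

Let $\nabla f$ be $L$-Lipschitz and $\gamma L\le1$. Suppose that $\|g-\nabla f(y)\|\le\alpha'\|\nabla f(y)\|+b'$ with $\alpha'<1$. Smoothness gives $f(y-\gamma g)\le f(y)+\frac\gamma2(\|g-\nabla f(y)\|^2-\|\nabla f(y)\|^2)$. By convexity of the square,

$$f(y-\gamma g)\le f(y)-\frac{\gamma(1-\alpha')}2\|\nabla f(y)\|^2+\frac{\gamma b'^2}{2(1-\alpha')}.\tag{9}$$

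Put $\psi=(\varphi+\pi/2)/2$ and $U=I-\gamma J$. Inequality (3) extends to complex vectors by Minkowski's inequality.

**Lemma 5.** *Suppose that $\|(z+J)^{-1}\|\le C/|z|$ for all $z\ne0$ with $|z|\ge r$ and $|\arg z|\le\pi-\psi$. If $0<t=\gamma k\le1/r$, then $\|U^k\|\le C$ and $\|JU^k\|\le C/t$.*

*Proof.* The claim is immediate for $k\le1/\cos\psi$. Otherwise, for $j=0,1$, write

$$(-J)^jU^k=\frac1{2\pi i}\oint z^j(1+\gamma z)^k(z+J)^{-1}dz.$$

The contour is the boundary of $\{|z|\le1/t\}\cup\{|\arg(-z)|\le\psi,\ |z|\le\cos\psi/\gamma\}$. It encloses the spectrum of $-J$. The resolvent is at most $C/|z|$ on it, where on the outer arc we use $\cos\psi/\gamma\ge2L$. On the inner arc, $|1+\gamma z|^k\le e$. On the rest, $|1+\gamma z|^2\le1-\gamma|z|\cos\psi$, so $|1+\gamma z|^k\le e^{-ct|z|}$. The integral is therefore at most $Ct^{-j}$. ∎

### A.2 Proof of Theorem 2(i)

The matrix $S'=S+\lambda I$ is positive semidefinite, and $(J,S')$ satisfies (3) with $\eta+2\lambda$ in place of $\eta$. If $t\ge0$ and $|\arg z|\le\pi-\psi$, then $|z+t|\ge\sin\psi\max\{|z|,t\}$. By the spectral theorem,

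$$\|(z+J)v\|\ge\Big(1-\frac\alpha{\sin\psi}\Big)\|(z+S')v\|-(\eta+2\lambda)\|v\|\ge\big((\sin\psi-\alpha)|z|-\eta-2\lambda\big)\|v\|.$$

This proves the claim about eigenvalues, and Lemma 5 applies with $r=C(\lambda+\eta)$. Submultiplicativity extends the bound to all $k$. If $\gamma r>1$, use $\|U\|\le2$ instead. ∎

### A.3 Proof of Theorem 2(ii)

Let $m=\lceil A(\log K)^{1+a}/(\gamma\lambda)\rceil$, where $A$ is a large constant. Suppose, for a contradiction, that $\|U^k\|\le K$ for all $k\le m$. Set

$$\omega=\frac{\log K}{\gamma m},\qquad W=\frac{\cos\psi}{4\omega},\qquad s=\frac W{4(\log K)^a}.$$

Then $cA/\lambda\le s\le CA/\lambda$. The constants below do not depend on $A$. Once $A$ is fixed, the hypothesis on $\eta$ makes $\eta W^2/s$ as small as we wish, and hence also $\eta W$ and $\eta s$. We study $F(w)=(I+wJ)^{-1}$, which equals $z(z+J)^{-1}$ for $z=1/w$.

**Step 1: a bound away from the real axis.** For real $t$ we have $|z+t|\ge|\operatorname{Im}z|\max\{1,|t|/|z|\}$. As in A.2, this gives $\|(z+J)v\|\ge(|\operatorname{Im}z|-\alpha|z|-\eta)\|v\|$. Hence

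$$\|F(w)\|\le\frac{|w|}{|\operatorname{Im}w|-\alpha|w|-\eta|w|^2}\tag{10}$$

whenever the denominator is positive. In particular, $\|F(w)\|\le C$ for $|w|\le W$ and $\psi\le|\arg w|\le\pi-\psi$.

**Step 2: a crude bound near the positive axis.** We have $\|U^k\|\le Ke^{\gamma\omega k}$ for all $k$, and $e^{\gamma\omega}\le1+2\gamma\omega$. For $\operatorname{Re}z\ge4\omega$, the series $(z+J)^{-1}=\gamma\sum_{k\ge0}(1+\gamma z)^{-k-1}U^k$ has norm at most $2K/\operatorname{Re}z$. This covers $|\arg w|\le\psi$, $|w|\le W$. With Step 1, it shows that $F$ is analytic and bounded by $CK$ on the half-disc $\mathcal D=\{\operatorname{Re}w\ge0,\ |w|\le W\}$.

**Step 3: the maximum principle.** Suppose that $w\in\mathcal D$ and $|\arg(w+s)|\ge\varphi$. Write

$$|\operatorname{Im}w|-\alpha|w|=\big(|\operatorname{Im}w|-\alpha|w+s|\big)+\alpha\big(|w+s|-|w|\big).$$

Both terms are nonnegative. If $|\arg(w+s)|\ge\psi$, the first is at least $cs$. Otherwise the second is, because $|w+s|-|w|\ge\frac s2\cos\arg(w+s)$. So (10) gives $\|F(w)\|\le C|w|/s$.

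Consequently $f(w)=sF(w)/(w+s)$ has norm at most $C$ at these points. By Step 1 the same holds on the imaginary segment of $\mathcal D$. Consider the domain

$$\mathcal O=\{\operatorname{Re}w>0,\ |\arg(w+s)|<\varphi,\ |w+s|<W\}\subset\mathcal D.$$

We have $\|f\|\le CK$ on its circular arc and $\|f\|\le C$ on the rest of its boundary. The map $w\mapsto((w+s)/W)^{1/a}$ sends $\mathcal O$ into the right half of the unit disc. Hence

$$g(w)=\frac4\pi\operatorname{Re}\arctan\Big[\Big(\frac{w+s}W\Big)^{1/a}\Big]$$

is harmonic and nonnegative on $\mathcal O$, equals $1$ on the open arc, and is at most $2(|w+s|/W)^{1/a}$. Since $\log\|f\|$ is subharmonic,

$$\log\|f(w)\|\le\log C+g(w)\log K\qquad(w\in\mathcal O).$$

For $|w|\le s$, the choice of $s$ gives $g(w)\log K\le2$. Combining this with the bounds outside $\mathcal O$, we obtain $\|F(w)\|\le C$ for all $|w|\le s$ with $|\arg w|\le\pi-\psi$. This bound no longer involves $K$.

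**Step 4: the contradiction.** Apply Lemma 5 with $r=1/s$. Let $v$ be a unit vector with $Sv=-\lambda v$, and put $v_i=U^iv$ and $k=\lfloor s/\gamma\rfloor$. Then $\|v_i\|\le C$ for $i\le k$, and $\|Jv_k\|\le C/s$. By (3), $\|Sv_k\|\le C/s$. Applying (9) to the quadratic form of $S$ gives

$$-C/s\le\langle v_k,Sv_k\rangle\le-\lambda+Cs\eta^2\le-\lambda+C/s.$$

Thus $\lambda s\le C$, which is false for $A$ large. ∎

### A.4 Proof of Theorem 2(iii)

Let $A$ be the $m\times m$ lower triangular Toeplitz matrix with symbol $m^{-a}(1-z)^{-a}$. It is a discrete fractional integral. Its entries are nonnegative and its diagonal is $m^{-a}$. For complex $v$,

$$v^*Av=\frac{m^{-a}}{2\pi}\int_0^{2\pi}(1-e^{it})^{-a}\Big|\sum_jv_je^{ijt}\Big|^2dt.$$

The function $(1-e^{it})^{-a}$ has argument in $[-\varphi,\varphi]$ and real part at least $c$. So the symmetric part $A_s$ of $A$ satisfies $A_s\succeq cm^{-a}I$, and the antisymmetric matrix $\Omega=A_s^{-1/2}(A-A_s)A_s^{-1/2}$ has norm at most $\tan\varphi$. Define

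$$S=-A_s/\cos^2\varphi,\qquad M=\cos^2\varphi\,(I+\Omega),\qquad J=MS=-A_s^{-1/2}AA_s^{1/2}.$$

Then $\|M-I\|^2\le\sin^4\varphi+\cos^4\varphi\tan^2\varphi=\alpha^2$, and the only eigenvalue of $J$ is $-m^{-a}$.

A lower triangular Toeplitz matrix whose symbol $f$ has nonnegative coefficients has norm at most $z^{1-m}f(z)$, for every $z\in(0,1)$. Taking $z=1-1/m$ gives $\|A\|\le e$. Testing on the constant vector gives

$$\|A_s\|\ge m^{-1-a}\frac{\Gamma(m+1+a)}{\Gamma(2+a)\Gamma(m)}\ge\frac12.$$

The condition number of $A_s^{1/2}$ is at most $C\sqrt m$. Taking $z=1/2$ for the matrix $(I+\gamma A)^k$ gives $\|(I-\gamma J)^k\|\le C\sqrt m\,2^m\exp(2\gamma km^{-a})$. This proves the claim. ∎

## Appendix B. Analysis of the SA Scheme

### B.1 Proof of Lemma 1

Let $z$ attain the minimum in $\nu(x)$, and put $g=\|\nabla V(z)\|+b$. For a unit vector $v$ and $t>0$, apply A1 at $z$ and at $z+tv$. Taylor's formula gives

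$$\|(Dh(z)-\nabla^2V(z))v\|\le\alpha\|\nabla^2V(z)v\|+2g/t+2\rho t.$$

The infimum over $t$ of the last two terms is $4\sqrt{\rho g}$. Moving from $z$ to $x$ adds at most $3\rho\|x-z\|$. ∎

### B.2 Proof of Lemma 2

We first show that, throughout a regular epoch $[m,m']$,

$$\|Dh(x_k)-J\|\le4C_0\Lambda,\qquad\Lambda(x_k)\le9C_0\Lambda.\tag{11}$$

This is clear if $\Lambda=L$. Otherwise let $z$ attain the minimum in $\nu(x_m)$. Then $\|x_m-z\|\le\Lambda/\rho$ and $\|h(z)\|\le2\Lambda^2/\rho$. By (6),

$$x_{k+1}-z=(I-\gamma J)(x_k-z)-\gamma\xi_{k+1}-\gamma e_k,\qquad e_k=h(x_k)-J(x_k-z)+r_k.$$

As long as $\|x_k-z\|\le3C_0\Lambda/\rho$, A2 and (4) give $\|e_k\|\le C\Lambda^2/\rho$, with $C$ independent of $c_e$. By (7) and (8),

$$\|x_{k+1}-z\|\le C_0\Lambda/\rho+4C_0\sqrt{q/\Lambda}+Cc_e\Lambda/\rho.$$

For $c_e$ small and $C_*$ large, this is at most $3C_0\Lambda/\rho$. By induction $\|x_k-x_m\|\le4C_0\Lambda/\rho$, and (11) follows.

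Next put $C_w=15C_0^{3/2}$ and $C_e=(2/c_e)\log C_w$. We claim that $\|w_m\|\le C_w\sqrt{q/\Lambda(x_m)}$ at the start of each epoch. This holds at $m=0$, since $\|w_0\|\le\gamma\sigma\le\sqrt{q/L}$. By (7) and (8),

$$\|w_k\|\le C_0e^{-C_e\Lambda\gamma(k-m)}\|w_m\|+4C_0\sqrt{q/\Lambda}.$$

This gives the bound on $w_k$ in the lemma. It also gives $\|w_{m'}\|\le5C_0\sqrt{q/\Lambda}$, which by (11) carries the claim to the next epoch.

Finally, the martingale noise cancels in $y_k=x_k-w_k$. We have $y_{k+1}=y_k-\gamma(h(y_k)+u_k)$, where

$$u_k=\big[h(x_k)-h(y_k)-Jw_k\big]+r_k-C_e\Lambda(I-\gamma J)w_k.$$

By (11), the bracket has norm at most $(4C_0\Lambda+\rho\|w_k\|)\|w_k\|\le C\sqrt{q\Lambda}$. By (4) and (6), $\|r_k\|\le\gamma L\|h(y_k)\|+C\sqrt{q\Lambda}$. Since $b\le\sqrt{q\Lambda}$ and $\gamma L$ is small,

$$\|h(y_k)+u_k-\nabla V(y_k)\|\le\frac{1+\alpha}2\|\nabla V(y_k)\|+C\sqrt{q\Lambda}.$$

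Both remaining assertions follow from this inequality and (9). ∎

### B.3 Proof of Lemma 3

Consider an epoch of the block, with scale $\Lambda$ and starting point $x$. By Lemma 2 and Cauchy–Schwarz, every $y_k$ in the epoch is within $C\sqrt{D/\Lambda}$ of $x$. The duration is at least $c/\Lambda$, so one of these points has $\|\nabla V(y_k)\|+b\le C\sqrt{D\Lambda}$. Therefore

$$\nu(x)\le C\rho\sqrt{D/\Lambda}+C(\rho^2D\Lambda)^{1/4}\le C(\rho^2D/\mu^3)^{1/4}\Lambda\le\frac\Lambda{4\ell},\tag{12}$$

where the last step uses (5) and $K\ge\ell$.

Let $\Lambda_{\min}\ge\mu$ be the smallest scale in the block. The duration of the block is at most $\ell/\Lambda_{\min}$, and $D\ge\ell q$. Lemma 2 and Cauchy–Schwarz show that all its $x_k$ and $y_k$ lie within $C\sqrt{\ell D/\Lambda_{\min}}$ of $x_m$. By (5), this radius is at most $\mu/(2\rho)$. Hence $|\lambda_-(x_k)-\lambda|\le\mu/2$.

Together with (12) and $\mu+\lambda\le2L$, this places every scale of the block in $[(\mu+\lambda)/2,\,2(\mu+\lambda)]$. The bounds on the duration, on $\nu(x_m)$ and on $\|x_k-x_m\|$ follow. Some $y_k$ within distance $R$ of $x_m$ has $\|h(y_k)\|\le C\sqrt{D(\mu+\lambda)}\le CLR$. Since $h$ is $L$-Lipschitz, the last bound follows. ∎

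### B.4 Proof of Lemma 4

All expectations are conditional on $\mathcal F_m$. Put $\lambda=\lambda_-(x_m)\ge\mu$, $J=Dh(x_m)$ and $U=I-\gamma J$. If $\nu(x_m)>2\lambda/\ell$, Lemma 3 shows that the block cannot be quiet.

Otherwise Lemma 1 and (5) allow us to apply Theorem 2(ii). Let $k_*$ be the first $k$ with $\|U^k\|\ge K$. Then $\gamma k_*\le C(\log K)^2/\lambda$. By (5) and Lemma 3, this is less than the duration of a quiet block. Also $\|U^k\|\le2K$ for $k\le k_*$.

Choose a unit vector $u$ such that the vectors $v_j=(U^\top)^ju$ satisfy $\|v_{k_*}\|\ge K$. By Theorem 2(i), $\|U^j\|\le C$ for $j\le1/(\gamma\lambda)$. Hence $k_*>1/(\gamma\lambda)$, and $\|v_{k_*-j}\|\ge cK$ for these $j$. Define

$$Z=\gamma\sum_{i=1}^{k_*}\langle v_{k_*-i},\xi_{m+i}\rangle,\qquad\Sigma^2=\gamma^2\sum_{j<k_*}\|v_j\|^2\ge\frac{c\gamma K^2}\lambda.$$

Split the indices $i$ into consecutive groups of $\tau$. The leftover terms have $j<\tau$ and contribute at most $4\tau\gamma^2\le\Sigma^2/2$ to $\Sigma^2$. Within a group, the vectors differ from one of them, say $v$, by at most $2\tau\gamma L\|v\|\le\sigma_0\|v\|/(2\sigma_1)$. By A4 and Minkowski's inequality, the group contributes at least $\gamma^2\tau\sigma_0^2\|v\|^2/4$ to $\mathbb EZ^2$. Thus $\mathbb EZ^2\ge c\sigma_0^2\Sigma^2$.

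Burkholder's inequality gives $\mathbb EZ^4\le C\sigma_1^4\Sigma^4$. Since $\mathbb EZ=0$, the Paley–Zygmund inequality applied to $(z+Z)^2$ yields

$$\mathbb P\big(|z+Z|\ge c\sigma_0\Sigma\big)\ge c_p(\sigma_0/\sigma_1)^4=p\qquad\text{for every }z\in\mathbb R.\tag{13}$$

This fixes $c_p$. We choose $C_K$ so that $c\sigma_0\Sigma>2R$, with $R$ as in Lemma 3.

Now take $z=\gamma\sum_{j<k_*}\langle v_j,h(x_m)\rangle$ and $e_k=h(x_k)-h(x_m)-J(x_k-x_m)+r_k$. By (6),

$$z+Z=-\langle u,x_{m+k_*}-x_m\rangle-\gamma\sum_{i=1}^{k_*}\langle v_{k_*-i},e_{m+i-1}\rangle.$$

If the block is quiet, Lemma 3 and (5) give

$$|z+Z|\le R+\frac{CK\ell}\lambda\big(\rho R^2+\gamma L\sigma+\gamma L^2R\big)\le2R.$$

The block is therefore not quiet on the event in (13). ∎

## Appendix C. Lower Bounds

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

### C.1 Proof of Proposition 1

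Take $S,M$ from Theorem 2(iii) with $m=d$, and set

$$V(\theta)=\tfrac12\langle\theta,S\theta\rangle\chi(\|\theta\|^2),\qquad h(\theta)=M\nabla V(\theta)+2d^{-a}\chi(d^{2a}\|\theta\|^2)\theta.$$

The last term has norm at most $3d^{-2a}$, and its first two derivatives are bounded uniformly in $d$. So A1 and A2 hold. We have $\nabla^2V(0)=S\prec0$, while every eigenvalue of $Dh(0)=MS+2d^{-a}I$ equals $d^{-a}>0$. ∎

### C.2 Proof of Theorem 3

We couple many copies of the matrix in Theorem 2(iii), weakly and in a time-dependent way. Slower copies amplify the weak couplings enough to cancel the growth of faster copies. A slowly moving coordinate supplies the time dependence.

**Step 1: amplifiers.** Use Theorem 2(iii) with $\alpha'=\alpha/2$, and let $a'$ be the corresponding exponent. For a large integer $T$, put

$$P_0=\lceil\log^4T\rceil,\qquad m=\lceil P_0^{1/a'}\rceil,\qquad P_j=2^jP_0,\qquad B_j=\gamma^{-1}\log(I-\gamma2^{-j}J).$$

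Then $\|B_j\|\le C2^{-j}$, and $e^{P_jB_j}$ has a single eigenvalue $\pi_j\in[1,e]$.

Apply Theorem 2(ii) to $2^{-j-1}J$ with $\log K=c\sqrt{P_0}$. It shows that $\|e^{tB_{j+1}}\|$ reaches $e^{c\sqrt{P_0}}$ before time $P_j$. At $t=\gamma k$, this norm is within a factor $C\sqrt m$ of $\|(I+\gamma2^{-j-1}A)^k\|$, with $A$ as in A.4. The latter is nondecreasing in $k$, because $A$ has nonnegative entries. For large $T$ we conclude that

$$g_j:=\|e^{P_jB_{j+1}}\|\ge e^{c\sqrt{P_0}}/(Cm)\ge3T^8.$$

Choose unit vectors $u_j,v_j$ with $e^{P_jB_{j+1}}v_j=g_ju_j$, and put $\eta_j=\sqrt{\pi_j/g_j}\le T^{-4}$.

**Step 2: a tree of amplifiers.** Form a rooted tree with levels $0,\dots,j_*=\lceil\log_2T\rceil$. Each internal node has children indexed by $(i,l)\in\{0,\dots,T\}\times\{1,\dots,m\}$. A node at level $j$ carries a vector in $\mathbb R^m$ that evolves by $e^{tB_j}$. It interacts with its child $(i,l)$ twice:

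- *Copy.* At time $iP_j$, the vector $\eta_jv_j$, multiplied by the node's $l$th coordinate, is added to the child.
- *Return.* At time $(i+1)P_j$, the number $\eta_j\langle u_j,\text{child}\rangle$ is subtracted from the node's $l$th coordinate.

At each integer time $t\le T$, all returns are made simultaneously, and then all copies. Each of these two operations differs from the identity by at most $T^{-4}$ in norm. One unit of time thus acts as $e^{\mathbf B}(I+N_t)$, where $\mathbf B$ is block diagonal and $\|N_t\|\le3T^{-4}$.

**Step 3: the coupled system grows slowly.** Start at any time from a state of norm at most one. Let $\Gamma_j$ be the largest norm of a level-$j$ node when the copy from its parent is suppressed. Let $\Gamma_j'$ be its largest norm in the full system.

A child's subtree communicates with the rest of the tree only through one copy and one return. A copy received at time $iP_j$ cannot come back from the child's own children before time $iP_j+P_{j+1}$. It therefore evolves freely until it is returned at time $(i+1)P_j$. By linearity, the return subtracts $\eta_j^2g_j=\pi_j$ times the copied coordinate, plus a term of size at most $\Gamma_{j+1}$.

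From one copy time to the next, an internal node is thus multiplied by $e^{P_jB_j}-\pi_jI$, apart from additive disturbances. The disturbances are its initial state, the terms just mentioned, and the copy from its parent. The $m$th power of this matrix is zero. So each disturbance is amplified by at most $\Gamma=e^{CmP_0}$. This bound also holds for leaves, since $T\|B_{j_*}\|\le C$. Hence

$$\Gamma_{j_*}\le\Gamma,\qquad\Gamma_j\le\Gamma\big(1+m(T+1)\Gamma_{j+1}\big),\qquad\Gamma_0'=\Gamma_0,\qquad\Gamma_j'\le\Gamma_j+\Gamma\,\Gamma_{j-1}'.$$

There are $O(\log T)$ levels. The total dimension and the norms of all transition matrices are therefore at most $K_T:=\exp((\log T)^C)$.

**Step 4: an autonomous field.** Let $\phi$ be a smooth function supported in $(0,1)$ with integral one. Let $W$ solve $W'=(\mathbf B+F(t))W$ with $W(0)=I$, where

$$F(t)=\phi(t-k)\,e^{(t-k)\mathbf B}\log(I+N_k)\,e^{-(t-k)\mathbf B}\qquad(k\le t\le k+1,\ 0\le k\le T)$$

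and $F=0$ elsewhere. Then $W(k+1)=e^{\mathbf B}(I+N_k)W(k)$. Define

$$E(t)=\frac{W(t+\gamma)W(t)^{-1}-e^{\gamma\mathbf B}}\gamma=\frac1\gamma\int_0^\gamma e^{(\gamma-u)\mathbf B}F(t+u)W(t+u)W(t)^{-1}du.$$

The function $E$ vanishes outside $[-1,T+1]$. It and its first two derivatives are bounded by $CT^{-4}$.

Let $\mathbf S$ and $\mathbf M$ be block diagonal, with blocks $2^{-j}S$ and $M$ at the nodes of level $j$. Then $e^{\gamma\mathbf B}=I-\gamma\mathbf M\mathbf S$. Add a scalar coordinate $z$, put $s=T^{-2}$, and define

$$V(z,x)=-sz\chi(z)+\tfrac12\langle x,\mathbf Sx\rangle\chi(\|x\|^2),$$

$$h(z,x)=\Big(\partial_zV,\ \ \mathbf M\nabla_xV-\chi(\|x\|^2/s^2)E(z/s)x\Big).$$

The term containing $E$ has norm at most $CT^{-4}s$, and its first two derivatives are at most $CT^{-2}$. Where it is nonzero, $\partial_zV=-s$. By Cauchy–Schwarz,

$$\|h-\nabla V\|\le(\alpha'^2+CT^{-8})^{1/2}\|\nabla V\|\le\alpha\|\nabla V\|.$$

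So A1 and A2 hold with $b=0$. Pad the dimension to $d$ with coordinates on which $h$ and $V$ do not depend and in which $h$ vanishes.

**Step 5: the scheme stays near the saddle.** Let $Y$ be the maximum, over $\gamma k\le T$, of the norm of the $(z,x)$ component of $\gamma\sum_{i\le k}\xi_i$. Doob's inequality gives $\mathbb EY^2\le CTK_T/d$. If $d\ge K_T^{11}$ and $T$ is large, then $Y\le s/(C'TK_T)$ with probability at least $1/2$, for any prescribed constant $C'$.

On this event $|z_k-s\gamma k|\le Y$, so $\|E(z_k/s)-E(\gamma k)\|\le Y$. While $\|x_k\|\le s$,

$$x_{k+1}=W(\gamma k+\gamma)W(\gamma k)^{-1}x_k+\gamma\big(E(z_k/s)-E(\gamma k)\big)x_k-\gamma\xi^{x}_{k+1},$$

where $\xi^x$ is the $x$ component of the noise. The transition matrices have norm at most $CK_T$, and those with consecutive starting times differ by at most $C\gamma K_T$. Variation of constants and summation by parts give $\|x_{k+1}\|\le CTK_TY\le s$.

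By induction $\|x_k\|\le s$ for all $k\le T/\gamma$. At these points $\nabla^2V$ contains the root block $S$, so $\lambda_-(\theta_k)\ge1/2$. Finally, $T=\lceil\exp((\log d)^c)\rceil$ satisfies $K_T^{11}\le d$ when $c$ is small and $d$ is large. ∎
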